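# Sharp Limits of Guard-Band Cross-Fitting for Doubly Robust Estimation Under Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of temporal block cross-fitting with guard bands, the nuisance-fitting step in the doubly robust adaptive conformal inference of Koukorinis and Silva (2026). Suppose that $\beta(k)\lesssim k^{-r}$ and that every nuisance fit has $L^2$ error at most $\varepsilon$. Each fit withholds $h=b+2g$ observations: a block of length $b$ and two guard bands of length $g$. The average pseudo-outcome then differs from its oracle version by a remainder of exact worst-case order
$$\varepsilon^2+(g+1)^{1-r}/h+\varepsilon\,h^{-r/(2r+2)}.$$
The last term is invisible to a bias calculation. Up to a logarithm, no estimator can avoid it, even with access to the data and all fitted models. Nuisance rates $o(T^{-1/4})$ make the remainder negligible exactly when $h\gtrsim T^{(r+1)/(2r)}$, and then no guard band is needed. At the proposed tuning $b\asymp g\asymp T^{1/(r+1)}$, root-$T$ estimation is impossible even with nuisance rate $T^{-3/8}$. For independent data and $K$ folds, the minimax risk has exact order $T^{-1/2}+\varepsilon^2+\varepsilon\sqrt{K/T}$.

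**Keywords:** cross-fitting, doubly robust estimation, $\beta$-mixing, guard bands, minimax lower bounds

## 1 Introduction

Cross-fitting lets an analyst use a learner about which only its accuracy is known. On a time series the folds are contiguous blocks, and the analyst must choose their length. Short blocks leave more data for training, so it is natural to shorten them as far as the dependence permits.

Koukorinis and Silva (2026, Section 4.4) analyse this choice for doubly robust (DR) pseudo-outcomes. They bound the conditional bias by a product of nuisance errors plus a coupling remainder. This leads them to $b\asymp g\asymp T^{1/(r+1)}$, hence to $K\asymp T^{r/(r+1)}$ blocks, and they offer the bound as a general tool for double machine learning (DML). With many blocks, however, small bias is not enough. Each block is used to train the models for almost every other block, so mean-zero block errors can all share one sign.

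We show how far such an analysis can be taken.

(a) **The remainder has three terms, and each is attained.** Besides the product bias and the leakage across guard bands, there is an *alignment* term. It equals $\varepsilon$ times the square root of the mixing gap $\min_\ell\{\ell/h+\ell^{-r}\}$, evaluated at the withheld length $h$ rather than at $T$.

(b) **Alignment cannot be repaired afterwards.** We construct two hypotheses with different treatment effects. On an event of constant probability, they give exactly the same law to the data and all $K$ fitted models.

> **Scope of Results**
> - **Setting:** bounded outcomes, any $b$ and $g$, and learners constrained only by their $L^2$ accuracy.
> - **Determined up to constants:** the worst-case bias and remainder of the pseudo-outcome average, and the minimax risk for independent data.
> - **Determined up to a factor $\log T$:** the minimax risk under polynomial mixing, when $h\ge T^{1/(2r)}$.
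> - **Not affected:** the long-run coverage of adaptive conformal inference, which holds for every score sequence (Gibbs and Candès, 2021).

**Related work.** Chernozhukov et al. (2018) keep $K$ fixed, as do Yu et al. (2026) for buffered blocks. Semenova et al. (2023) leave out neighbouring blocks, while Balkus et al. (2026) give conditions under which folds may ignore dependence. For independent data, Velez (2026) proves validity for $K=O(\sqrt T)$ under $o(T^{-1/4})$ rates, and for all $K$ under stability. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) prove structure-agnostic lower bounds of product order. Their nuisance estimates are independent of the sample, so the number of folds plays no part. The mixing gap is due to Barber and Pananjady (2025).

Aligning folds by a parity or modular sum is a known device, familiar from hat-guessing puzzles. Versions appear for cross-validation in Nachum et al. (2025) and arXiv:2612.41595, and for conformal prediction in Bian and Barber (2023). Those results concern specified procedures and independent data. To our knowledge, the exponent under mixing is new, as is the fold-dependent lower bound for all estimators.

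**Contributions.**
- Matching bounds on the bias and the remainder for every block length and guard band (Theorem 1).
- A lower bound for every estimator built from the cross-fitted models (Theorem 2). Its main ingredient is an exact matching of laws by one sign per segment (Lemma 3).
- The admissible block lengths, and the nuisance rate that the tuning above requires (Corollaries 1 and 2).

## 2 Setup and Inferential Targets

### 2.1 Data and Cross-Fitting Design

The observations are $Z_t=(X_t,W_t,Y_t)$ for $t\in[T]=\{1,\dots,T\}$, with $X_t\in\mathbb R^2$, $W_t\in\{0,1\}$ and $Y_t=Y_t(W_t)$. Write $P$ for the law of $Z_t$, and set $e(x)=\mathbb P(W_t=1\mid X_t=x)$ and $\mu_w(x)=\mathbb E[Y_t(w)\mid X_t=x]$. The average treatment effect is $\theta=\mathbb E[\mu_1(X_t)-\mu_0(X_t)]$. The DR score is
$$\psi(z;e,\mu)=\mu_1(x)-\mu_0(x)+\frac{w\,(y-\mu_1(x))}{e(x)}-\frac{(1-w)(y-\mu_0(x))}{1-e(x)}.$$

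Split $[T]$ into $K=T/b$ consecutive blocks $\mathcal B_k$ of length $b$. Learner $k$ *withholds* the indices within distance $g\ge0$ of $\mathcal B_k$ and trains on the remaining set $I_k$. It is a measurable map from $(Z_t)_{t\in I_k}$ to functions $(\hat e_k,\hat\mu_{0,k},\hat\mu_{1,k})$. The withheld set is an interval of at most $h=b+2g$ indices. We assume $h\le T/2$.

### 2.2 Dependence and Regularity Assumptions

Fix $\eta\in(0,1/4]$, $C_\beta>0$ and $r\in(1,\infty]$, and let $\varepsilon\in(0,1]$. The coefficient $\beta(k)$ is the largest total variation distance between the joint law of a past and a future separated by $k$ indices and the product of their laws.

**A1 (Identification and boundedness).** $W_t\perp(Y_t(0),Y_t(1))\mid X_t$, $\ \eta\le e\le1-\eta$, and $|Y_t(w)|\le1$.

**A2 (Mixing).** The process $(X_t,W_t,Y_t(0),Y_t(1))$ is stationary, with $\beta(k)\le C_\beta k^{-r}$ for $k\ge1$. The case $r=\infty$ means that it is iid.

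**A3 (Accuracy).** Almost surely, for all $k$ and $w$, we have $\eta\le\hat e_k\le1-\eta$, $|\hat\mu_{w,k}|\le1$, and
$$\|\hat e_k-e\|_{L^2(P)}\le\varepsilon,\qquad\|\hat\mu_{w,k}-\mu_w\|_{L^2(P)}\le\varepsilon .$$

An *instance* is a process together with $K$ learners, and suprema run over instances satisfying A1–A3. Implicit constants depend only on $(r,C_\beta,\eta)$. Put
$$\kappa=\frac r{2r+2}.$$
When $r=\infty$, set $\kappa=1/2$ and read terms of the form $x^{-r}$ or $x^{1-r}$ as zero.

### 2.3 Inferential Targets

For $t\in\mathcal B_k$, let $\psi_t^{\rm DR}=\psi(Z_t;\hat e_k,\hat\mu_k)$ and $\psi_t^*=\psi(Z_t;e,\mu)$. The DML estimator and its remainder are
$$\hat\theta=\frac1T\sum_t\psi^{\rm DR}_t,\qquad R=\frac1T\sum_t(\psi_t^{\rm DR}-\psi_t^*).$$
The *transcript* consists of the data and all fitted functions, each known at every $x$. The minimax risk is
$$\mathfrak M_r=\inf_{\tilde\theta}\ \sup\ \mathbb E|\tilde\theta-\theta|,$$
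where $\tilde\theta$ is any measurable function of the transcript and may depend on $\varepsilon$.

## 3 The Constructions

### 3.1 Episode Processes

At each time in $\mathbb Z$, independently, an *episode* starts with probability $\omega$ and receives an independent mark. Time $t$ is *active* if the latest start $t_0\le t$ satisfies $t_0>t-\ell$. It then belongs to that episode and has age $A_t=t-t_0+1$. Otherwise it is *idle*, and $A_t=0$.

Let $(X_t,W_t,Y_t(0),Y_t(1))$ be a fixed function of $A_t$, the current mark (if any) and fresh iid noise. This process is stationary, and it is iid if $\ell=1$.

Resample all the randomness up to time $0$. The process after time $k$ can change only if one of the two copies has a start in $(k+1-\ell,0]$. Hence $\beta(k)\le2\omega\ell\,\mathbf 1\{k<\ell\}$. For finite $r$, A2 therefore holds whenever
$$\omega\le c_0\ell^{-r-1},\qquad c_0=\min(C_\beta,1)/6 .$$

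Our main choice of parameters is
$$\ell=\lfloor h^{1/(r+1)}\rfloor,\qquad\omega=c_0/h,\qquad a=\varepsilon\sqrt{h/\ell}.\tag{1}$$
It satisfies A2, and
$$a^2\omega\ell\le\varepsilon^2,\qquad a\ell/h\asymp\varepsilon h^{-\kappa}.$$
So a learner may err by $a$ at active times. If $a>1$ then $a\ell/h\le\varepsilon^2$, and the product term dominates. We therefore assume $a\le1$ whenever $a$ is used.

### 3.2 A Model with Hidden Labels

Theorem 2 uses two hypotheses $j\in\{0,1\}$, in one of two versions.

| Version | $(\ell,\omega,a)$ | $p$ |
|---|---|---|
| Mixing | as in (1) | $1/4$ |
| Independent | $(1,\,1,\,\varepsilon\sqrt h)$ | $1/(4h)$ |

Let $X_t=(A_t,C_t)$, with $C_t$ iid uniform on $[N]$. We will let $N\to\infty$ with everything else fixed.

Each value $x\in\{0,\dots,\ell\}\times[N]$ receives an independent *label* $(V_x,J_x,\phi_x)$ with independent components:

- $V_x$ is uniform on the circle $\mathbb R/2\pi\mathbb Z$;
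- $J_x$ equals $1$ or $2$ with probability $p$ each, and equals $0$ otherwise;
- $\phi_x$ is a fair sign.

The labels are part of the randomly drawn instance, so the learners may use them. Write $(V_t,J_t,\phi_t)$ for the label of $X_t$.

Put $q(v)=\frac12+\frac14\cos v$ and $Y_t(0)=0$. Given labels, covariates and marks, draw all the variables $W_t\sim\text{Bernoulli}(q(V_t))$ and $Y_t(1)\in\{\pm1\}$ independently. The mean of $Y_t(1)$ is $u_t/q(V_t)$, where $|u_t|\le1/4$ is specified below. Then A1 holds with $e(x)=q(V_x)$. The outcome $Y_t$ determines $W_t$, and takes the value $y\in\{-1,0,1\}$ with probability
$$Q(y\mid V_t)+\tfrac12yu_t,\qquad\text{where }Q(\pm1\mid v)=\tfrac12q(v),\quad Q(0\mid v)=1-q(v).\tag{2}$$

**Mixing version.** Let $n_0=\lceil\log T\rceil+1$, $\gamma=1/(2n_0)$ and $\delta=\frac18\sin a$. A mark consists of independent signs $(L,\sigma^1,\sigma^2)$, where $\sigma^1,\sigma^2$ are fair and $\mathbb EL=j\gamma$. At idle times $u_t=0$. At active times,
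$$u_t=\delta L\cos V_t\ \text{ if }J_t=0,\qquad u_t=\tfrac14\sigma^{J_t}\phi_t\sin V_t\ \text{ if }J_t\ne0 .$$

**Independent version.** Let $\delta=p\sin a/(220(1-2p))$ and $u_t=j\delta\cos V_t\,\mathbf 1\{J_t=0\}$.

### 3.3 Algorithm

Cut $\mathbb Z$ into *segments* $S_i=(2h(i-1),2hi]$. Give $S_i$ the colour $c(i)=1$ if $i$ is odd and $c(i)=2$ if $i$ is even.

An active index is *owned* by the segment in which its episode starts. The indices owned by $S_i$ lie in
$$S_i^+=(2h(i-1),\,2hi+\ell-1]\cap[T].$$
We consider only those $i$ for which $S_i^+$ is nonempty. Since $\ell\le h$, a withheld set meets at most one $S_i^+$ of each colour.

Let $D_i$ list the indices owned by $S_i$, with their ages, labels and outcomes. Under $j=0$, let $m$ be the function with values in $[-1,1]$ supplied by Lemma 3 below. Under $j=1$, let $m=0$.

As further parts of the instance, draw independent uniform variables $U_i\in[0,1]$ and independent fair signs $\chi_1,\chi_2$. Define $H_i=1$ if $U_i\le(1+m(D_i))/2$, and $H_i=-1$ otherwise.

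> **Algorithm 1: learner $k$**
> 1. If $S_i^+\subseteq I_k$, compute $\hat H_i=H_i$. Otherwise guess
> $$\hat H_i=\chi_{c(i)}\prod_{i'\ne i:\ c(i')=c(i)}H_{i'}.$$
> 2. Assign a segment $i(x)$ to each $x$ with nonzero age and $J_x\ne0$. If $x=X_t$ for some $t\in I_k$, take the owner of the first such $t$. Otherwise take the segment of colour $J_x$ whose $S_i^+$ meets the withheld set, if there is one.
> 3. Output $\hat e_k(x)=q(V_x+a\hat H_{i(x)}\phi_x)$ where $i(x)$ is defined, and $\hat e_k(x)=q(V_x)$ elsewhere. Output $\hat\mu_{0,k}=\hat\mu_{1,k}=0$.

Each step uses only the training data. A single guess is right with probability one half, but all guesses of all learners are right together on the event
$$\mathcal S=\Big\{\chi_c\prod_{i:\,c(i)=c}H_i=1\ \text{ for }c=1,2\Big\}.\tag{3}$$
This event has probability $1/4$, however large $K$ is. It is independent of the labels, the data and the $U_i$.

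## 4 Theory

### 4.1 Main Results

**Theorem 1 (Exact bias and remainder).** *For all $T,b,g,\varepsilon$ as in Section 2:*

*(i) Bias.*
$$\sup|\mathbb ER|\asymp\varepsilon^2+\frac{(g+1)^{1-r}}h .$$

*(ii) Remainder.*
$$\sup\mathbb E|R|\asymp\underbrace{\varepsilon^2}_{\text{product bias}}+\underbrace{\frac{(g+1)^{1-r}}h}_{\text{leakage}}+\underbrace{\varepsilon h^{-\kappa}}_{\text{alignment}} .$$

Part (i) gives the exact order of the averaged coupling remainder for bounded outcomes. Part (ii) identifies what a bound on the bias leaves out. The next theorem shows that the alignment term is not a defect of the plain average.

**Theorem 2 (Lower bound for all estimators).**

*(i) For independent data,*
$$\mathfrak M_\infty\asymp T^{-1/2}+\varepsilon^2+\varepsilon h^{-1/2}.$$

*(ii) For $1<r<\infty$,*
$$T^{-1/2}+\varepsilon^2+\frac{\varepsilon h^{-\kappa}}{\log T}\ \lesssim\ \mathfrak M_r\ \lesssim\ T^{-1/2}+\varepsilon^2+\varepsilon h^{-\kappa}+h^{-r}.$$

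The term $h^{-r}$ is at most $T^{-1/2}$ once $h\ge T^{1/(2r)}$. The lower bounds cover targeted updates, recalibration of the fitted models, medians over folds, and every other form of post-processing.

**Corollary 1 (Admissible block lengths).** *We have $\sup\mathbb E|R|=o(T^{-1/2})$ for every sequence $\varepsilon=o(T^{-1/4})$ if and only if*
$$\liminf_{T\to\infty}\ h\,T^{-1/(4\kappa)}>0 .$$
*For finite $r$ and $g\lesssim b$, including $g=0$, this condition reads $K=O(T^{(r-1)/(2r)})$.*

*Proof.* Under the condition, $\varepsilon h^{-\kappa}=o(T^{-1/2})$. For finite $r$ we have $1/(4\kappa)>1/2$, so the leakage is at most $1/h=o(T^{-1/2})$.

If the condition fails, then $x_T=h^\kappa T^{-1/4}\to0$ along a subsequence. Taking $\varepsilon=T^{-1/4}x_T^{1/2}$ there gives $\sqrt T\,\varepsilon h^{-\kappa}\to\infty$. ∎

For independent data, apply the same choice of $\varepsilon$ in Theorem 2(i). It shows that, under rate assumptions alone, the range $K=O(\sqrt T)$ of Velez (2026) cannot be enlarged by any estimator.

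**Corollary 2 (The tuning of Koukorinis and Silva).** *Let $r<\infty$, $b\asymp g\asymp T^{1/(r+1)}$ and $\varepsilon=T^{-\zeta}$ with $\zeta>1/4$. Then $\mathfrak M_r=O(T^{-1/2})$ if and only if*
$$\zeta\ge\zeta^*:=\frac12-\frac r{2(r+1)^2}.$$
*Moreover $\zeta^*>3/8$. For $\zeta<\zeta^*$, there are instances with exact outcome models in which $\sqrt T\,|\hat\theta-\theta|\to\infty$ in probability.*

*Proof.* Here $\varepsilon h^{-\kappa}\asymp T^{-1/2+\zeta^*-\zeta}$, while $\varepsilon^2+h^{-r}=o(T^{-1/2})$. Theorem 2 gives the equivalence, and $4r<(r+1)^2$ gives $\zeta^*>3/8$. In (1) we have $a\to0$, so the last claim follows from Lemma 2(iii) and (5) below. ∎

In the last instances the product of the nuisance errors is zero. Yet every interval of length $O_p(T^{-1/2})$ around $\hat\theta$ has coverage tending to zero.

### 4.2 Preliminaries: Orthogonality and Two Priors

Let $d_k=\psi(\cdot\,;\hat e_k,\hat\mu_k)-\psi(\cdot\,;e,\mu)$. The usual DR identity is
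$$Pd_k=P\Big[(\hat e_k-e)\Big(\frac{\hat\mu_{1,k}-\mu_1}{\hat e_k}+\frac{\hat\mu_{0,k}-\mu_0}{1-\hat e_k}\Big)\Big].$$
The score is bounded and Lipschitz in the nuisance values. So A1 and A3 give
$$|Pd_k|\lesssim\varepsilon^2,\qquad\|d_k\|_{L^2(P)}\lesssim\varepsilon,\qquad\|d_k\|_\infty\lesssim1.\tag{4}$$

We use $\beta(k)\lesssim(k+1)^{-r}$ for all $k\ge0$. The variables $\psi_t^*$ are bounded with mean $\theta$, and $\sum_k\beta(k)<\infty$. Hence, for every fixed index set $B$,
$$\mathbb E\Big|\frac1{|B|}\sum_{t\in B}\psi_t^*-\theta\Big|\lesssim|B|^{-1/2}.\tag{5}$$

We also use the following form of Le Cam's method.

**Proposition 1.** *For each large $N$ and each $j\in\{0,1\}$, draw an instance at random and then draw data from it. Suppose that, as $N\to\infty$, A1–A3 hold with probability tending to one and $\theta\to\theta_j$ in probability. Suppose also that there are events $E_j$ of probability at least $c$ such that the law of the transcript under $j$, given $E_j$, does not depend on $j$. Then $\mathfrak M_r\ge c\,|\theta_1-\theta_0|/2$.*

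*Proof.* We may clip $\tilde\theta$ to $[-2,2]$. Let $\Pi$ be the common conditional law. Twice the worst-case risk is at least
$$c\int\big(|\tilde\theta-\theta_0|+|\tilde\theta-\theta_1|\big)\,d\Pi-o(1)\ \ge\ c\,|\theta_1-\theta_0|-o(1).\qquad∎$$

### 4.3 Lemma 1: Sums over a Withheld Interval

**Lemma 1.** *Let $B$ be an interval of $n$ indices. Let $(f_t)_{t\in B}$ be random functions determined by the observations at distance greater than $d$ from $B$. Suppose that almost surely $|f_t|\le1$, $Pf_t=0$ and $Pf_t^2\le\varepsilon^2$. Then*
$$|\mathbb Ef_t(Z_t)|\lesssim\beta(d),\qquad\mathbb E\Big|\sum_{t\in B}f_t(Z_t)\Big|\lesssim\varepsilon n^{1-\kappa}+n\beta(d).$$

*Proof.* **Step 1: Decoupling.** Consider three groups of observations: the distant ones on the left, those in $B$, and the distant ones on the right. Their joint law is within $2\beta(d)$ of the product of the three marginals. Restoring the joint law of the two outer groups costs at most another $\beta(d)$.

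So, at a cost of $3\beta(d)$ in total variation, the functions are independent of $(Z_t)_{t\in B}$. This proves the first claim and reduces the second to deterministic $f_t$.

**Step 2: Splitting at lag $\ell$.** Let $\mathcal F_t=\sigma(Z_u:u\le t)$ and $M_t=\mathbb E[f_t(Z_t)\mid\mathcal F_{t-\ell}]$. The variables $f_t(Z_t)-M_t$ have second moment at most $\varepsilon^2$ and are orthogonal at lags $\ell$ or more. Their sum therefore has $L^2$ norm at most $\varepsilon\sqrt{2\ell n}$.

Let $\Delta$ be the joint law of $(Z_t,\operatorname{sign}M_t)$ minus the product of its marginals. Since $Pf_t=0$, Cauchy–Schwarz gives
$$\mathbb E|M_t|=\int f_t(z)\,s\,d\Delta(z,s)\le\Big(\int f_t^2\,d|\Delta|\Big)^{1/2}\Big(\int d|\Delta|\Big)^{1/2}\le2\varepsilon\sqrt{\beta(\ell-1)} .$$
With $\ell=\lceil n^{1/(r+1)}\rceil$, both contributions to the sum are $O(\varepsilon n^{1-\kappa})$. ∎

### 4.4 Lemma 2: Each Term Is Attained

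**Lemma 2.** *Each of the following holds for some instance satisfying A1–A3.*

*(i) $|\mathbb ER|\gtrsim\varepsilon^2$.*

*(ii) $\mathbb ER\gtrsim(g+1)^{1-r}/h$.*

*(iii) Provided $a\le1$ in (1): the outcome models are exact and $\mathbb E|R|\gtrsim\varepsilon h^{-\kappa}$. If also $h/T\to0$, then $|R|\gtrsim\varepsilon h^{-\kappa}$ with probability tending to one.*

*Proof.* Throughout, the $W_t$ are iid fair coins, independent of the covariates and potential outcomes. Also $Y_t(0)=0$ and $\hat\mu_{0,k}=0$.

**Part (i).** Take $X_t=0$, $Y_t(1)=0$, $\hat\mu_{1,k}=\varepsilon$ and $1/\hat e_k=2+\varepsilon$. Then $\mathbb ER=-\varepsilon^2/2$.

For the other two parts, use an episode process whose mark is a uniform $\xi\in(0,1)$ and an independent fair sign $\sigma$. Set $(X_t,Y_t(1))=(\xi,\sigma)$ at active times and $(0,0)$ at idle times. Then $e=1/2$ and $\mu_1=0$. With $\hat\mu_{1,k}=0$,
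$$\psi_t^{\rm DR}-\psi_t^*=Y_t\big(1/\hat e_k(X_t)-2\big).\tag{6}$$

**Part (ii).** We may assume $r<\infty$. Take $\ell=3(g+1)$ and $\omega=c_0\ell^{-r-1}$. Set $1/\hat e_k(x)=2+Y_u/2$ if $x=X_u$ for some $u\in I_k$ with $Y_u\ne0$. Elsewhere set $\hat e_k=1/2$. The error is supported on a $P$-null set, and every term (6) is almost surely $0$ or $1/2$.

Consider a block with $u=(k-1)b-g\ge1$. Since $h\le T/2$, at least half of the blocks qualify. Let $t$ be one of its first $\min(b,g+1)$ indices, so that $t-u\le2g+1$.

The term (6) equals $1/2$ if $W_u=W_t=1$ and the interval $(t-\ell,t]$ contains exactly one start, located at or before $u$. This has probability at least
$$\tfrac14(g+2)\,\omega(1-\omega)^{\ell}\gtrsim(g+1)^{-r}.$$
Hence $\mathbb ER\gtrsim\min(b,g+1)(g+1)^{-r}/b\ge(g+1)^{1-r}/h$.

**Part (iii).** Use (1). Group the blocks into consecutive stretches of $n=b\lceil h/b\rceil\in[h,2h)$ indices, and keep the complete odd-numbered stretches. At least $T/(4n)$ are kept.

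Let $\Sigma_i$ be the sum of $Y_t$ over kept stretch $i$, and let $s_i$ be its sign, with $\operatorname{sign}0=1$. A learner whose block lies in stretch $i$ sees every other kept stretch, because $n\ge g$. It outputs
$$1/\hat e_k(x)=2+\frac a2\,\mathbf 1\{x\ne0\}\prod_{i'\ne i}s_{i'} .$$
All other learners output $1/2$. The $L^2$ errors are at most $a\sqrt{\omega\ell}\le\varepsilon$. By (6),
$$R=\frac a{2T}\Big(\prod_is_i\Big)\sum_i|\Sigma_i| .\tag{7}$$

At most $3h$ start times can affect a given stretch. With probability at least $\frac n2\omega(1-3h\omega)\ge c_0/4$, exactly one of them is used, and it is among the first $\lceil n/2\rceil$ indices of the stretch. That episode covers at least $\ell/2$ indices of the stretch, so $\mathbb E|\Sigma_i|\ge c_0\ell/16$. Then (7) gives $\mathbb E|R|\gtrsim a\ell/h$.

Finally, the $\Sigma_i$ are iid because $n\ge\ell$. Each $|\Sigma_i|$ is at most $\ell$ times a binomial variable of mean at most $1/2$, so $\mathbb E\Sigma_i^2\lesssim\ell^2$. Chebyshev's inequality gives the last claim. ∎

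### 4.5 Lemma 3: One Sign per Segment Hides the Effect

Return to the model of Sections 3.2 and 3.3. Call an index $t$ owned by $S_i$ *ordinary* if $J_t=0$, *native* if $J_t=c(i)$, and *foreign* otherwise. For a sign $s$, its *view* is
$$O_t(s)=\begin{cases}(V_t,\ Y_t)&t\text{ ordinary},\\(V_t+as\phi_t,\ Y_t)&t\text{ native},\\(V_t,\ \phi_t,\ Y_t)&t\text{ foreign}.\end{cases}$$
A view shows whether $t$ is foreign, but not whether it is ordinary or native. Let $O^i(s)$ collect the views of the indices owned by $S_i$.

Let $\mathcal G$ be the event that $X_1,\dots,X_T$ are distinct and, in the mixing version, that the indices owned by each segment come from at most $n_0$ episodes. This event depends only on the covariates.

**Lemma 3.** *There is a function $m$ with $|m|\le1$ such that, conditionally on any covariate sequence in $\mathcal G$,*
$$\mathbb E_0\big[(1+s\,m(D_i))\,F(O^i(s))\big]=\mathbb E_1\big[F(O^i(s))\big]\tag{8}$$
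*for every $i$, both signs $s$ and every bounded measurable $F$. Here $\mathbb E_j$ averages over labels, marks and outcomes under hypothesis $j$.*

*Proof.* We treat the mixing version here and the independent version in Appendix A. Since the covariates are distinct, the labels of different indices are independent. Put
$$\bar Q(y\mid v)=\tfrac12\{Q(y\mid v-a)+Q(y\mid v+a)\},$$
and note that
$$\mathbb E_\phi\big[\phi\sin(v-as\phi)\big]=-s\sin a\cos v.\tag{9}$$

**Step 1: Reduction to one number per episode.** Fix an episode owned by $S_i$, and write $\sigma=\sigma^{c(i)}$ for its native sign. Given its mark, the views of its indices are independent.

Take densities with respect to the uniform law on the circle times counting measure. By (2), (9) and $\delta=\frac18\sin a$, the non-foreign part of the law of a view has density
$$\tfrac12\Big\{Q+\tfrac12y\delta L\cos v\Big\}+\tfrac14\Big\{\bar Q-\tfrac18ys\sigma\sin a\cos v\Big\}=\tfrac12Q+\tfrac14\bar Q+\tfrac\delta4\,(L-s\sigma)\,y\cos v .$$
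The foreign part involves only the sign of the other colour. That sign is fair and independent of $(L,\sigma)$ under both hypotheses.

Number the episodes owned by $S_i$ as $1,\dots,n$, where $n\le n_0$. We conclude that
$$\mathbb E_j\big[F(O^i(s))\,\big|\,(L_v,\sigma_v)_{v\le n}\big]=\tilde F(L_1-s\sigma_1,\dots,L_n-s\sigma_n),$$
where $\tilde F$ depends on neither $j$ nor $s$. Under hypothesis $j$, its arguments are iid with the law $\lambda_j$ that puts masses $\frac{1-j\gamma}4,\frac12,\frac{1+j\gamma}4$ on $-2,0,2$.

**Step 2: Telescoping.** Under $j=0$, the pair $(L,\sigma)$ is uniform on four points. Weighting it by $1+\gamma L$ gives $L-s\sigma$ the law $\lambda_1$. Weighting it by $-\gamma s\sigma$ gives the signed masses $-\frac\gamma4,0,\frac\gamma4$, which form $\lambda_1-\lambda_0$. Define
$$m^*=-\gamma\sum_{v=1}^n\sigma_v\prod_{v'<v}(1+\gamma L_{v'}).$$
Then $|m^*|\le(1+\gamma)^n-1\le\exp(1/2)-1<1$. Weighting by $1+sm^*$ gives the vector $(L_v-s\sigma_v)_{v\le n}$ the law
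$$\lambda_0^{\otimes n}+\sum_{v=1}^n\lambda_1^{\otimes(v-1)}\otimes(\lambda_1-\lambda_0)\otimes\lambda_0^{\otimes(n-v)}=\lambda_1^{\otimes n}.\tag{10}$$
So (8) holds with $m^*$ in place of $m(D_i)$.

**Step 3: Removing the latent marks.** Put $m(D_i)=\mathbb E_0[m^*\mid D_i]$. By Bayes' formula with the likelihood (2), this is a function of $D_i$ alone. Set $m=0$ on inputs with more than $n_0$ episodes or with zero likelihood. Since $O^i(s)$ is a function of $D_i$, identity (8) is preserved. ∎

### 4.6 Proof of Theorem 1

The lower bounds follow from Lemma 2 and the observation after (1). For the upper bounds, write
$$R=\frac1K\sum_kPd_k+\frac1T\sum_tf_t(Z_t),\qquad f_t=d_k-Pd_k\ \text{ for }t\in\mathcal B_k .$$
By (4), the first term is $O(\varepsilon^2)$, and Lemma 1 applies to a constant multiple of the $f_t$.

**Part (i).** Let $\rho(t)\ge1$ be the position of $t$ counted from the nearer end of its block. Then $t$ is at distance at least $g+\rho(t)$ from its training set, so $|\mathbb Ef_t(Z_t)|\lesssim(g+\rho(t))^{-r}$. The average of this bound over a block is at most a constant times
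$$\min\{(g+1)^{-r},\ (g+1)^{1-r}/b\}\lesssim(g+1)^{1-r}/h .$$

**Part (ii), $g<b$.** Split each half of a block into the intervals on which $2^v\le\rho(t)<2^{v+1}$. By Lemma 1, the expected absolute sum over the block is at most a constant times
$$\sum_{v:\,2^v\le b}\big\{\varepsilon2^{v(1-\kappa)}+2^v(g+2^v)^{-r}\big\}\lesssim\varepsilon b^{1-\kappa}+(g+1)^{1-r}.$$
Divide by $b$ and use $b\le h<3b$.

**Part (ii), $g\ge b$.** Split $[T]$ into at most $3T/g$ intervals of length at most $\lceil g/2\rceil$. Every learner used within such an interval trains at distance greater than $g/2$ from the whole interval. Lemma 1 gives
$$\mathbb E\Big|\frac1T\sum_tf_t(Z_t)\Big|\lesssim\varepsilon g^{-\kappa}+g^{-r},$$
and $g\le h\le3g$. ∎

### 4.7 Proof of Theorem 2

**Step 1: Upper bounds.** If $r=\infty$ or $g\ge b$, use $\hat\theta$ together with Theorem 1 and (5).

Otherwise, discard the first and last $\lfloor b/3\rfloor$ indices of each block and average the remaining pseudo-outcomes. Apply Lemma 1 once per block. With (4) and (5), the risk is $O(T^{-1/2}+\varepsilon^2+\varepsilon b^{-\kappa}+b^{-r})$, and $b\asymp h$.

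**Step 2: The two classical terms.** These bounds are known, and we include short proofs. Both use iid data with $Y(0)=0$.

For $T^{-1/2}$, take $e=1/2$, $Y(1)=X$ and exact nuisances. Apply the two-point method to $X\sim\text{Bernoulli}(\frac12)$ and $X\sim\text{Bernoulli}(\frac12+\frac1{4\sqrt T})$.

For $\varepsilon^2$, use random signs on cells, as in Robins et al. (2009). Let $X$ be uniform on $[N]$, draw fair signs $\phi_x$, and put $e(x)=\frac12+\frac\varepsilon4\phi_x$. Let $Y(1)\in\{\pm1\}$ have conditional mean $j\varepsilon\phi_x/(4e(x))$. The learners output $\hat e=1/2$ and $\hat\mu=0$. Given distinct covariates, the law of the transcript does not depend on $j$. Since $\theta_0=0$ and $|\theta_1|\ge\varepsilon^2/4$, Proposition 1 applies.

It remains to apply Proposition 1 to the hidden-label model with Algorithm 1.

**Step 3: Accuracy and separation.** We have $|\hat e_k(x)-e(x)|\le a/4$, and the error vanishes unless $x$ has nonzero age and $J_x\ne0$. As $N\to\infty$, the mass of such $x$ tends in probability to $2p\,\mathbb P(A_t\ne0)\le2p\omega\ell$. In both versions $a^2p\omega\ell\le\varepsilon^2/4$. So the propensity fits satisfy A3 with probability tending to one.

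Under $j=0$ we have $\mu_1=0$, so $\theta_0=0$. Under $j=1$,
$$\mu_1(x)=\delta'\,\frac{\cos V_x}{q(V_x)}\,\mathbf 1\{x\text{ has nonzero age and }J_x=0\},$$
where $\delta'=\gamma\delta$ in the mixing version and $\delta'=\delta$ in the independent version. In both, $\|\mu_1\|_{L^2(P)}\le4\delta'\sqrt{\omega\ell}\le\varepsilon$. So the outcome fits satisfy A3.

The mean of $\cos V/q(V)$ is $4-8/\sqrt3\ne0$. Also $1-2p\ge1/2$ and $\mathbb P(A_t\ne0)\ge\omega\ell/2$. By the law of large numbers over the labels, $\theta\to\theta_1$ in probability, with $|\theta_1|\gtrsim\delta'\omega\ell$. Therefore
$$|\theta_1|\gtrsim\frac{\varepsilon h^{-\kappa}}{\log T}\quad\text{(mixing)},\qquad|\theta_1|\gtrsim\frac\varepsilon{\sqrt h}\quad\text{(independent)}.\tag{11}$$

**Step 4: A likely event.** The covariates are distinct with probability tending to one. In the mixing version, a segment contains more than $n_0$ starts with probability at most
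$$(2h\omega)^{n_0+1}\le3^{-n_0-1}\le\frac1{9T},$$
and at most $2T$ segments are relevant. So $\mathbb P(\mathcal G)\ge1/2$ for large $N$. By (3), the event $E=\mathcal S\cap\mathcal G$ then has probability at least $1/8$ under each hypothesis.

**Step 5: The transcripts agree on $E$.** On $E$, every learner has $\hat H_i=H_i$ for all $i$.

Let $t$ be native and owned by $S_i$. A learner that trains on $t$ assigns $i(X_t)=i$. A learner that withholds $t$ does so too, because its withheld set meets $S_i^+$ and $J_t=c(i)$. So all learners report $q(V_t+aH_i\phi_t)$ at $X_t$. If $t$ is ordinary, all report $q(V_t)$. In both cases the report is $q$ applied to the first coordinate of $O_t(H_i)$.

At any other $x$, the reports are determined by the label of $x$, the covariates and the signs $H_i$. A foreign view reveals the whole label.

Thus, on $E$, the transcript is one fixed function, the same for both hypotheses, of:

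1. the covariates;
2. the pairs $(H_i,O^i(H_i))$;
3. the labels and outcomes at idle times, and the labels of unsampled covariate values.

Conditioning on $\mathcal S$ does not change the joint law of these objects. The law of the covariates does not depend on $j$. Given covariates in $\mathcal G$, the pairs in item 2 are independent of one another and of item 3, and the law of item 3 does not depend on $j$. Finally, Lemma 3 gives
$$\mathbb E_0\big[\mathbf 1\{H_i=s\}F(O^i(s))\big]=\tfrac12\mathbb E_0\big[(1+s\,m(D_i))F(O^i(s))\big]=\mathbb E_1\big[\mathbf 1\{H_i=s\}F(O^i(s))\big].$$
So each pair in item 2 also has the same law under both hypotheses.

Proposition 1 and (11) complete the proof. ∎

## 5 Discussion

### 5.1 Limitations

**Worst-case learners.** Our learners are deliberately unstable, and the instances vary with $T$. The results say what accuracy assumptions alone can guarantee uniformly. They do not predict failure for any standard algorithm. Stability assumptions allow more folds for independent data (Velez, 2026), and an analyst who can refit with longer blocks escapes Theorem 2. In particular, the fixed choice $K=5$ in the experiments of Koukorinis and Silva satisfies the condition of Corollary 1.

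**The logarithm.** The factor $\log T$ in Theorem 2(ii) comes from segments that own many episodes. We do not know whether it can be removed. It does not affect Theorem 1 or the threshold $\zeta^*$. We also leave open whether $h^{-r}$ belongs in the minimax risk for very short blocks.

**Moments and unequal rates.** We assume bounded outcomes and one accuracy level for all nuisances. The lower bounds carry over to classes defined by weaker moment conditions. We have not determined the exact rates for heavy tails or for unequal accuracies.

### 5.2 Summary

The guard band controls leakage from nearby observations, while the total withheld length controls alignment between blocks. Under $o(T^{-1/4})$ nuisance rates, alignment is the binding constraint. With $g\lesssim b$, it limits the number of blocks to order $T^{(r-1)/(2r)}$, well below $T^{r/(r+1)}$. Within that limit, guard bands are not needed for a negligible remainder. With polynomially more blocks, no processing of the fitted models restores the parametric rate.

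## Appendix A: Proof of Lemma 3 for Independent Data

Here $S_i$ owns its $n\le2h$ indices in $[T]$. Under hypothesis $j$ their views are iid, with a law $\nu_j$ that does not depend on $s$. The foreign part of $\nu_j$ does not depend on $j$, and the non-foreign part has density
$$(1-2p)\big\{Q(y\mid v)+\tfrac12j\delta y\cos v\big\}+p\,\bar Q(y\mid v).$$
By the choice of $\delta$, the signed measure $\nu_1-\nu_0$ has density $\frac p{440}\,y\sin a\cos v$.

Let $\nu^\circ$ be the sub-probability law of $O_t$ on the event that $t$ is not native, under $j=0$. It has the same foreign part as $\nu_j$, and non-foreign density $(1-2p)Q$. Put $G_j=d\nu_j/d\nu^\circ$. Since $Q\ge1/8$ and $\bar Q\le3Q$,
$$0\le G_j\le1+4\delta+6p\le1+2/h .$$

If the segment has exactly one native index $t$, set
$$m(D_i)=-\frac1{440}\cdot\frac{\phi_tY_t\sin V_t}{Q(Y_t\mid V_t)}\prod_{u<t}G_1(O_u)\prod_{u>t}G_0(O_u),$$
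with products over the indices of the segment. Otherwise set $m=0$. The views $O_u$ in these products do not depend on $s$, and $|m|\le8\exp(4)/440<1$.

Fix $t$. Under $j=0$, restrict to the event that $t$ is the only native index, and weight by $s\,m(D_i)$. The resulting signed law of the views is a product over indices:

- each $u<t$ contributes $G_1\nu^\circ=\nu_1$;
- each $u>t$ contributes $G_0\nu^\circ=\nu_0$;
- by (9), index $t$ contributes the density
$$-\frac p{440}\,s\,y\,\mathbb E_\phi\big[\phi\sin(v-as\phi)\big]=\frac p{440}\,y\sin a\cos v,$$
which is that of $\nu_1-\nu_0$.

Sum over $t$ and add the unweighted law $\nu_0^{\otimes n}$. The sum telescopes as in (10) to $\nu_1^{\otimes n}$, which proves (8). ∎
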